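\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,bm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\6}{\mathbf}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sing}{sing}

\begin{document}

\title{Nonbinary Perfect Codes in a Fixed Weighted-Hamming Metric
Have Bounded Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
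\maketitle

\begin{abstract}
Perfect codes of every radius exist in the weighted-Hamming metric if
the scaling factors may depend on the radius. We prove that this
dependence is unavoidable over nonbinary alphabets: for each alphabet
size $q\ge3$ and each fixed vector of integer scaling factors, perfect
codes with more than one codeword exist for only finitely many radii.
The block lengths are arbitrary, the codes may be nonlinear, and $q$
need not be a prime power. The bound on the radius is not explicit.
The proof reduces Lloyd's theorem modulo a prime of the size of the
radius and shows that the reduced Lloyd polynomial has too few zeros.
For $q=2$ and fixed scaling factors, we obtain the weaker result that
a perfect code of length $n$ with more than two codewords has radius
at most $n^{o(1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data is often sent over several independent channels of unequal
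quality, for instance in multi-carrier systems. Bitzer, Ravagnani,
and Weger \cite{BRW24} model this situation by the
\emph{weighted-Hamming metric}, in which an error on the $\ell$-th
channel costs $\lambda_\ell$. They give bounds and constructions in
terms of the minimum distance and, in \cite{BRW26}, in terms of the
error-correction capability.

The best conceivable worst-case guarantee is that of a \emph{perfect}
code, which attains the sphere-packing bound. In the Hamming metric,
nontrivial perfect codes correct at most three errors. This is due to
van Lint, Tiet\"av\"ainen, Zinoviev, and Leontiev for prime-power
alphabets \cite{vL71,Tie73,ZL73}, and to work of Bannai, Best, and
Hong, among others, for general alphabets \cite{Ban77,Best83,Hong86}.
Scaling factors make perfect codes much more common. Bezzateev and
Shekhunova \cite{BS13} found them among binary generalized Goppa
codes, and Moon \cite{Moon18} studied the scaling factors for which
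Hamming and extended Hamming codes are perfect. In fact, every radius
occurs over every finite field (Example~\ref{ex:complete}). For a
given system of channels, however, the scaling factors
$\bm\lambda=(\lambda_1,\ldots,\lambda_m)$ are fixed. We are not aware
of a previous result that bounds the radius of perfect codes, for all
block lengths, in any metric with two distinct scaling factors.

The classical proofs rest on Lloyd's theorem
\cite{Llo57,Len72,Del73}, by which a certain polynomial has only
integer zeros. With $m$ channels, this polynomial has $m$ variables,
and one only learns that a hypersurface contains sufficiently many
integer points \cite{Sole89}. Shi, Wang, and Sol\'e \cite{SWS26}
combine this condition with the Schwartz--Zippel lemma to obtain
nonexistence results for the Lee and other metrics. In our setting,
the number of required points is bounded in terms of the radius, while
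the box containing them can be arbitrarily large.

We overcome this by showing that the required points remain distinct
modulo a prime $p$ of the size of the radius. They then fill a positive
proportion of the available residues, however long the code is, and
this forces a rigid algebraic structure. Our main result
(Theorem~\ref{thm:main}) is that \emph{for fixed $q\ge3$ and fixed
integer scaling factors, the radius of a perfect code with more than
one codeword is bounded independently of the block lengths.} No
linearity is assumed, and we give no explicit value of the bound. We do
not settle the binary case. There, for fixed scaling factors and large
radius $t$, we prove that a perfect code with more than two codewords
has length at least $\exp((\log t)^{3/2-\varepsilon})$
(Theorem~\ref{thm:binary}).

Section~\ref{sec:perfect} introduces perfect codes and shows that
their radius is sublinear in the length. Section~\ref{sec:lloyd} proves
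the modular Lloyd theorem, and Section~\ref{sec:zeros} describes the
zeros of the Lloyd polynomial modulo $p$. The two nonexistence theorems
follow in Section~\ref{sec:non}, and Section~\ref{sec:conc} closes with
open problems.

\section{Perfect Codes}\label{sec:perfect}

Let $q\ge2$ be an integer and put $\gamma=q-1$. We identify the
alphabet with $\Z_q$ and split a word of length $n=\sum_\ell n_\ell$
into blocks, $\6c=(\6c_1,\ldots,\6c_m)$ with
$\6c_\ell\in\Z_q^{n_\ell}$. Its \emph{$\mathcal T$-weight} \cite{Sim95}
is the vector $\6w$ of the Hamming weights of the blocks, and its
\emph{weighted-Hamming weight} is $\wt(\6c)=\bm\lambda\cdot\6w$. The
scaling factors are positive integers. After merging blocks, we may
assume $\lambda_1<\dots<\lambda_m$. We write
$M=\sum_\ell\lambda_\ell n_\ell$ for the largest weight, $\cS_{\6w}$
for the set of words of $\mathcal T$-weight $\6w$, and $\cB_t$ for the
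set of words of weight at most $t$.

\begin{definition}[Perfect code]
A code $\cC\subseteq\Z_q^n$ is \emph{$t$-perfect} if the balls
$\6c+\cB_t$, $\6c\in\cC$, partition $\Z_q^n$. It is \emph{trivial} if
$|\cC|=1$, or if $q=2$ and $|\cC|=2$.
\end{definition}

The following simple completion shows that a bound on $t$ has to depend
on $\bm\lambda$; compare \cite{Moon18} for $q=t=2$.

\begin{example}\label{ex:complete}
Let $q$ be a prime power, $t\ge2$, and $\bm\lambda=(1,t)$. Let
$\6H_1\in\F_q^{r\times n_1}$ be a parity-check matrix of any code that
corrects $t$ Hamming errors. Let $\6H_2$ have one nonzero column from
each one-dimensional subspace of $\F_q^r$ that contains no nonzero
syndrome of such an error. Then every syndrome of $(\6H_1,\6H_2)$ comes
from exactly one word of $\cB_t$, so its kernel is $t$-perfect.
\end{example}

From now on, $q$ and $\bm\lambda$ are fixed. A \emph{perfect sequence}
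is a sequence of nontrivial $t$-perfect codes, with arbitrary block
lengths, along which $t\to\infty$. Asymptotic notation refers to such a
sequence. We begin with an argument of Elias--Bassalygo type.

\begin{lemma}\label{lem:sublinear}
Along a perfect sequence, $M/t\to\infty$.
\end{lemma}
\begin{proof}
Suppose that $t\ge\delta M$ on a subsequence, with $\delta>0$. Walk
from one codeword to another, changing one coordinate at a time. The
last word within distance $t$ of the first codeword has distance more
than $t-\lambda_m$ from it, and more than $t$ from the second. Hence
the minimum distance satisfies $d>2t-\lambda_m$. Moreover $d\le M$,
and $d\le 2M/3$ if $q=2$, because a binary coordinate separates at most
two pairs among three codewords. In both cases,
$t\le(\gamma/q-1/6)M+\lambda_m$.

Choose $\cS_{\6w}\subseteq\cB_t$ with
$|\cS_{\6w}|\ge|\cB_t|/(M+1)^m$. Some block has
$\gamma n_\ell/q-w_\ell=\Omega(M)$. Increasing $w_\ell$ by one
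multiplies $|\cS_{\6w}|$ by
$\gamma(n_\ell-w_\ell)/(w_\ell+1)\ge1+\Omega(1)$, and this remains true
for $\lfloor\sqrt M\rfloor$ steps. Thus $|\cB_r|/|\cB_t|\to\infty$ for
$r=t+\lambda_m\lfloor\sqrt M\rfloor$. This ratio is the average number
of codewords in a ball of radius $r$.

On the other hand, let such a ball contain $J$ codewords, of which
$a_i$ agree with its center in coordinate $i$. Let $\lambda(i)$ be the
scaling factor of that coordinate. Then
$\sum_i\lambda(i)a_i\ge J(M-r)$, and by the Cauchy--Schwarz inequality
\[
J(J-1)d\le\sum_i\lambda(i)(J^2-a_i^2)\le J^2(2r-r^2/M).
\]
Hence $J(\delta^2M-O(\sqrt M))\le d\le M$, so $J=O(1)$, a
contradiction.
\end{proof}

\section{Lloyd's Theorem Modulo a Prime}\label{sec:lloyd}

Write $[y^w]F$ for the coefficient of $y^w$ in the expansion of $F$ at
$y=0$. The Krawtchouk polynomials are
\[
K_w(x;n)=[y^w](1-y)^x(1+\gamma y)^{n-x}.
\]
The polynomial $w!K_w(x;n)\in\Z[x]$ has leading term $(-qx)^w$. Put
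$K_{\6w}(\6x)=\prod_\ell K_{w_\ell}(x_\ell;n_\ell)$. A character $\chi$
of $\Z_q^n$ has \emph{type} $\6x$ if it is nontrivial on exactly
$x_\ell$ coordinates of block $\ell$, for all $\ell$. Its sum over
$\cS_{\6w}$ is then $K_{\6w}(\6x)$, see \cite{Del73,Sim95}. With $\6w$
and $\6x$ ranging over $\prod_\ell\{0,\ldots,n_\ell\}$, define
\begin{gather*}
\cD=\{\6w\mid\bm\lambda\cdot\6w\le t\},\qquad
L=\sum_{\6w\in\cD}K_{\6w},\\
\cZ=\{\6x\mid L(\6x)=0\}.
\end{gather*}
We call $L$ the \emph{Lloyd polynomial}. The next proof is the usual
Fourier argument, with attention paid to denominators.

\begin{theorem}[Modular Lloyd theorem]\label{thm:lloyd}
Suppose that a $t$-perfect code exists. Let $p\nmid q$ be a prime that
exceeds all entries of all $\6w\in\cD$. Then no nonzero polynomial over
$\F_p$ with all exponent vectors in $\cD$ vanishes on the reduction of
$\cZ\cup\{\60\}$.
\end{theorem}
\begin{proof}
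Let $\cC$ be the code. For $\6v\in\Z_q^n$, set
\[
\beta_{\6x}(\6v)=\sum_{\6c\in\cC}\ \sum_{\chi\text{ of type }\6x}
\chi(\6v-\6c).
\]
This is an integer, since each inner sum is a Krawtchouk value. If
$\chi$ has type $\6x\ne\60$, summing $\bar\chi$ over the partition into
balls gives $L(\6x)\sum_{\6c}\bar\chi(\6c)=0$. Therefore
$\beta_{\6x}=0$ for $\6x\notin\cZ\cup\{\60\}$, and orthogonality of
characters yields
\[
\sum_{\6x\in\cZ\cup\{\60\}}K_{\6w}(\6x)\beta_{\6x}(\6v)
=q^n\,|\{\6c\in\cC\mid\6v-\6c\in\cS_{\6w}\}|.
\]
Let $\6w,\6w'\in\cD$ and choose $\6v\in\cC+\cS_{\6w'}$. Only one
codeword is within distance $t$ of $\6v$, so the right-hand side is
$q^n$ if $\6w=\6w'$ and $0$ otherwise. As $p\nmid q$, the $K_{\6w}$,
$\6w\in\cD$, are linearly independent modulo $p$ on $\cZ\cup\{\60\}$.
Their coefficients are $p$-integral, their leading coefficients are
units modulo $p$, and $\cD$ is closed downwards. Hence they span the
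polynomials in question.
\end{proof}

We use the theorem after discarding short blocks. For a nonempty set
$I\subseteq\{1,\ldots,m\}$, let
\begin{gather*}
g=\gcd(\lambda_\ell\mid\ell\in I),\qquad
\mu_\ell=\lambda_\ell/g\quad(\ell\in I),\\
s=\lfloor t/g\rfloor,\qquad
M'=\textstyle\sum_{\ell\notin I}\lambda_\ell n_\ell,
\end{gather*}
and assume $M'\le s$. Summing over all words $\6e$ on the blocks
outside $I$, define
\[
R(y)=\sum_jr_jy^j=\sum_{\6e}y^{\,s-\lfloor(t-\wt(\6e))/g\rfloor}.
\]
Then $r_0\ge1$, $\deg R\le M'$, and $R(1)$ is a power of $q$. The words
counted by $r_j$ have weight less than $g(j+1)$, so
\begin{equation}\label{eq:rj}
0\le r_j\le(1+qM')^{g(j+1)}.
\end{equation}
Setting $x_\ell=0$ for $\ell\notin I$ turns $L$ into
$L_I(\6x)=[y^s]G_{\6x}$, where
\begin{equation}\label{eq:G}
G_{\6x}=\frac{R(y)}{1-y}\prod_{\ell\in I}
(1-y^{\mu_\ell})^{x_\ell}(1+\gamma y^{\mu_\ell})^{n_\ell-x_\ell}.
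\end{equation}
We use this formula to define $L_I$ on all of $\Z^I$. For a prime
$p>s$, the residue of $L_I(\6x)$ depends only on the residues of the
exponents in \eqref{eq:G}, since
$(1+ay^\mu)^p\equiv1\pmod{p,\,y^p}$. Finally, let
\[
\cD_I=\Big\{\6w\in\prod_{\ell\in I}\{0,\ldots,n_\ell\}\ \Big|\
\bm\mu\cdot\6w\le s-M'\Big\}.
\]

\begin{corollary}\label{cor:slice}
Under the assumptions of Theorem~\ref{thm:lloyd}, the zeros of $L_I$ in
$\prod_{\ell\in I}\{0,\ldots,n_\ell\}$ occupy at least $|\cD_I|-1$
residue classes modulo $p$.
\end{corollary}
\begin{proof}
Otherwise, some nonzero polynomial over $\F_p$ with exponent vectors in
$\cD_I$ vanishes on these classes and at $\60$. Its product with
$\prod_{\ell\notin I}\prod_{j=1}^{n_\ell}(X_\ell-j)$ contradicts
Theorem~\ref{thm:lloyd}.
\end{proof}

\section{Zeros of the Lloyd Polynomial}\label{sec:zeros}

There is an obvious reason for $L_I(\6x)$ to vanish modulo $p$:
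reducing the multiplicities of the zeros and poles of $G_{\6x}$ modulo
$p$ may produce a polynomial of degree less than $s$. We show that, up
to bounded errors in the degree, almost all zeros arise in this way.
Call $\6x$ \emph{$A$-degenerate} if there is a nonzero
$\tilde G\in\F_p(y)$, with numerator of degree at most $s+A$ and
denominator of degree at most $A$, such that
\[
\ord_\alpha\tilde G\equiv\ord_\alpha G_{\6x}\pmod p
\quad\text{for all }\alpha\in\overline{\F}_p.
\]
Here $G_{\6x}$ is reduced modulo $p$. The degree of \eqref{eq:G}, that
is, the degree of its numerator minus that of its denominator, is
\[
\Delta=\deg R-1+\textstyle\sum_{\ell\in I}\mu_\ell n_\ell.
\]

The proof uses the multidimensional Szemer\'edi theorem \cite{FK78}:
for given $k$, $\rho$, and $\delta>0$, and for large $H$, every subset
of $\{0,\ldots,H-1\}^k$ of density at least $\delta$ contains a grid
$\6x+h\{0,\ldots,\rho-1\}^k$ with $h\ge1$. The idea of combining
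Szemer\'edi's theorem with a recurrence goes back to work on zeros of
recurrence sequences in characteristic zero \cite{Bez89,Met00}.

\begin{theorem}[Zero estimate]\label{thm:zeros}
Fix $q\ge2$, distinct positive integers $(\mu_\ell)_{\ell\in I}$ with
$|I|\ge2$ and greatest common divisor $1$, a polynomial $R\in\Z[y]$
with $R(0)\ne0$, and $\varepsilon>0$. There are constants $A$ and $N_0$
with the following property. Let $s\ge N_0$, let $p>2s$ be prime, and
let the integers $n_\ell$ be arbitrary. If $q=2$, assume
$\Delta\not\equiv2s\pmod p$. Let
\[
\cX=\prod_{\ell\in I}\{0,\ldots,N_\ell-1\},\qquad N_0\le N_\ell\le p.
\]
Then at most $\varepsilon|\cX|$ points of $\cX$ are zeros of $L_I$
modulo $p$ without being $A$-degenerate.
\end{theorem}
\begin{proof}
Except in Step~2, we work modulo $p$, which is large in terms of the
fixed data. Put $\theta=y\,\frac{d}{dy}$ and
\[
u_\ell=\frac{1-y^{\mu_\ell}}{1+\gamma y^{\mu_\ell}},\qquad
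Q=R\prod_{\ell\in I}(1-y^{\mu_\ell})(1+\gamma y^{\mu_\ell}),
\]
and let $\rho=\deg Q$. For $\6a\in\Z^I$, we have
\begin{equation}\label{eq:shift}
L_I(\6x+\6a)=[y^s]\,G_{\6x}\textstyle\prod_\ell u_\ell^{a_\ell}.
\end{equation}
Further, $\theta G_{\6x}/G_{\6x}=P_{\6x}/Q$, where $P_{\6x}$ has degree
at most $\rho$ in $y$ and is affine-linear in $\6x$. In Steps~1--3, an
integer $h\ge1$ is given, and \emph{bounded} means bounded in terms of
$h$ and the fixed data.

\emph{Step 1: Zeros propagate along grids.}
Let $\6X$ be a vector of indeterminates, and let $\cA_j$ be the
$\F_p(\6X)$-space of all $f/Q^j$, where $f$ is a polynomial in $y$ of
degree at most $j\rho$. The operator $\nabla=\theta+P_{\6X}/Q-s$ maps
$\cA_{j-1}$ to $\cA_j$. It is injective: the residue of $\theta f/f$ at
$y=1$ lies in $\F_p$, whereas that of $P_{\6X}/Q$ lies in
$\sum_\ell X_\ell+\F_p$. Its image thus has codimension $\rho$. Since
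$1,u_\ell^h,\ldots,u_\ell^{\rho h}\in\cA_{\rho h}$, there is a relation
\[
\sum_{i=0}^{\rho}c_i(\6X)u_\ell^{ih}=\nabla f,
\qquad f\in\cA_{\rho h-1},
\]
in which not all $c_i$ vanish. This is a system of $\rho^2h+1$ linear
equations whose entries have degree at most one in $\6X$. By Cramer's
rule, we can take the $c_i$ and the coefficients of $f$ to be
polynomials in $\6X$ of degree at most $\rho^2h+1$. Substitute
$\6X=\6x$. As $[y^s]G_{\6x}\nabla f=[y^s](\theta-s)(fG_{\6x})=0$,
equation \eqref{eq:shift} gives
\[
\sum_{i=0}^\rho c_i(\6x)L_I(\6x+ih\6e_\ell)=0,
\]
where $\6e_\ell$ is the $\ell$-th unit vector. Let $c_{\ell,h}$ be the
last nonzero polynomial among the $c_i$. Applying these recurrences in
one direction after another, we obtain the following for any
$\Gamma\ge\rho$. If $L_I$ vanishes on
$\6x+h\{0,\ldots,\rho-1\}^I$, and no $c_{\ell,h}$ has a zero on
\begin{equation}\label{eq:grid}
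\6x+h\{0,\ldots,\Gamma\}^I,
\end{equation}
then $L_I$ vanishes on \eqref{eq:grid}.

\emph{Step 2: The field generated by the shifts.}
Let $v=y$ if $q\ge3$, and $v=y/(1+y^2)$ if $q=2$. We claim that
$\Q(u_\ell^{2h}\mid\ell\in I)=\Q(v)$. By L\"uroth's theorem, the field
on the left is $\Q(\psi)$ for some $\psi\in\Q(y)$. If
$\psi(\alpha)=\psi(1)$ for $\alpha\in\mathbb{C}\cup\{\infty\}$, then
all $u_\ell$ vanish at $\alpha$. Thus $\alpha^{\mu_\ell}=1$ for all
$\ell$, and $\alpha=1$. The index $[\Q(y):\Q(\psi)]$ therefore equals
the ramification index of $\psi$ at $1$. For $y=e^\zeta$,
\[
u_\ell=-\frac{\mu_\ell\zeta}{q}
\Big(1+\Big(\frac1q-\frac12\Big)\mu_\ell\zeta+O(\zeta^2)\Big),
\]
and for $q=2$ the last factor is $1-\mu_\ell^2\zeta^2/12+O(\zeta^4)$.
Take distinct $a,b\in I$ and $f=(u_a/u_b)^{2h}\in\Q(\psi)$. Since
$\mu_a\ne\mu_b$, the function $f-f(1)$ has a simple zero at $1$ if
$q\ge3$, and a double zero if $q=2$. So the index is $1$ in the first
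case and at most $2$ in the second. For $q=2$, we also have
$u_\ell(1/y)=-u_\ell(y)$, so $\Q(\psi)$ lies in the fixed field $\Q(v)$
of $y\mapsto1/y$, which has index $2$. This proves the claim.

Consequently, $v=U/V$ with nonzero $U,V\in\Z[u_\ell^{2h}\mid\ell\in I]$.
These functions are regular at $0$ and remain nonzero modulo large $p$.

\emph{Step 3: A large grid of zeros forces degeneracy.}
Suppose that $L_I$ vanishes on \eqref{eq:grid}. Let $J$ be a bounded
integer, chosen below. If $\Gamma$ is large in terms of $J$, $U$, and
$V$, then \eqref{eq:shift} gives
\begin{equation}\label{eq:UV}
[y^s]\,U^jV^{J-j}G_{\6x}=0\qquad(0\le j\le J).
\end{equation}
For nonzero $F\in\F_p(y)$, let $\sing(F)$ be the number of distinct
zeros and poles of $F$ in $\overline{\F}_p\setminus\{0\}$. Then
$\theta F/F=P_F/Q_F$, with polynomials of degree at most $\sing(F)$ and
$Q_F(0)\ne0$. We look for a nonzero $\Phi\in\F_p(y)$, regular at $0$
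and with numerator and denominator of bounded degree, such that
$F=\Phi G_{\6x}=\sum_kF_ky^k$ satisfies
\begin{equation}\label{eq:gap}
F_{s-i}=0\qquad(0\le i\le\sing(F)).
\end{equation}

For $q\ge3$, take $\Phi=V^J$. Then $\sing(F)\le\rho+\sing(V)$ for
every $J$, and \eqref{eq:gap} follows from \eqref{eq:UV} and $U=yV$
once $J\ge\rho+\sing(V)$.

For $q=2$, put $E=U^JG_{\6x}$ and $\varphi(f)=[y^s]fE$. Choose a bounded
$b>\rho+\sing(U)$, so that $b>\sing(E)$, and let $J=4b$. Call $f$
symmetric or antisymmetric if $f(1/y)=f(y)$ or $f(1/y)=-f(y)$,
respectively. By the \emph{width} of a Laurent polynomial, we mean the
largest absolute value of an exponent. Since $V/U=y+1/y$, equation
\eqref{eq:UV} says that $\varphi$ annihilates all symmetric Laurent
polynomials of width at most $J$. Also, $\varphi(\theta f+\omega f)=0$
for all $f$, where $\omega=\theta E/E-s$. As $U$ is symmetric,
\[
\omega(0)+\omega(\infty)=\Delta-2s\ne0.
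\]
Let $W=(y-1/y)Q_E(y)Q_E(1/y)$. Both $W$ and $W\omega$ are Laurent
polynomials of width at most $b$, and $W$ is antisymmetric. The
antisymmetric part of $W\omega$ is thus
\[
W_-=\tfrac12W\cdot\big(\omega(y)+\omega(1/y)\big)\ne0.
\]
Let $f$ have width at most $J-b$. If $f$ is symmetric, so is
$\theta(Wf)$. Hence $\varphi(W\omega f)=0$, and removing the symmetric
part gives $\varphi(W_-f)=0$. If $f$ is antisymmetric, then $W_-f$ is
symmetric, and again $\varphi(W_-f)=0$. Thus $\varphi(W_-y^i)=0$ for
$|i|\le3b$. Take $\Phi=W_-U^J$, which is regular at $0$ because
$U(0)=0$. Since $\sing(F)\le3b$, we obtain \eqref{eq:gap}.

In both cases, let $\nu=\ord_0F$. It is bounded, so $0\le\nu\le s$.
Comparing coefficients in $Q_F\theta F=P_FF$ expresses $(k-\nu)F_k$ as
a linear combination of the preceding $\sing(F)$ coefficients. By
\eqref{eq:gap}, $F_k=0$ for $s<k<p$. Let
$\hat F=\sum_{k\le s}F_ky^k\ne0$. The polynomial
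$Q_F\theta\hat F-P_F\hat F$ is divisible by $y^p$ and has degree at
most $s+\sing(F)<p$, so it is zero. Hence $\hat F$ and $F$ have the
same logarithmic derivative. Taking residues shows that their orders
agree modulo $p$ at every point. The function $\tilde G=\hat F/\Phi$
now shows that $\6x$ is $A$-degenerate for a bounded $A$.

\emph{Step 4: Counting.}
Choose $H$ by the multidimensional Szemer\'edi theorem for $|I|$,
$\rho$, and $\varepsilon/2$. Choose $\Gamma$ and $A$ such that Step~3
applies to all $h\le H$. Call $\6x$ \emph{bad} if, for some $\ell$ and
$h\le H$, the polynomial $c_{\ell,h}$ has a zero on \eqref{eq:grid}. By
the Schwartz--Zippel lemma, $\cX$ contains $O(|\cX|/N_0)$ bad points.
By Steps~1 and~3, the set of zeros that are neither bad nor
$A$-degenerate contains no grid $\6x+h\{0,\ldots,\rho-1\}^I$ with
$h\le H$. Its density in any cube of side $H$ is therefore less than
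$\varepsilon/2$. Disjoint cubes of side $H$ cover all but
$O(|\cX|/N_0)$ points of $\cX$, and the theorem follows for large $N_0$.
\end{proof}

\section{Nonexistence}\label{sec:non}

To choose suitable primes, we use an equidistribution estimate of
Matom\"aki, Radziwi\l\l, Shao, Tao, and Ter\"av\"ainen.

\begin{lemma}\label{lem:primes}
Fix $0<\varepsilon<1/2$, $1<\kappa\le2$, and a nonempty open interval
$\mathcal J\subseteq(0,1)$. If $P$ and $N/P$ are sufficiently large and
$N\le\exp((\log P)^{3/2-\varepsilon})$, then the fractional part of
$N/p$ lies in $\mathcal J$ for some prime $p\in(P,\kappa P]$.
\end{lemma}
\begin{proof}
For $N$ in this range and a fixed smooth $1$-periodic function $W$,
\cite[Prop.~1.12]{MRSTT} gives
\[
\sum_{P<p\le\kappa P}W\Big(\frac Np\Big)
=\int_P^{\kappa P}W\Big(\frac N\xi\Big)\frac{d\xi}{\log\xi}
+O\Big(\frac{P}{\log^2P}\Big).
\]
Take $W\ge0$ with mean $1$ and support in $\mathcal J+\Z$. Integration
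by parts gives $\int_P^{\kappa P}W(N/\xi)\,d\xi=(\kappa-1)P+O(P^2/N)$,
so the sum is positive.
\end{proof}

We first treat sequences in which block $a$ \emph{dominates}, meaning
that $n_\ell=o(t)$ for all $\ell\ne a$. In this case, we take $I=\{a\}$
and put $N=n_a-1$. Then $M'=o(s)$, and $N/s\to\infty$ by
Lemma~\ref{lem:sublinear}. Moreover, $|\cD_I|-1=s-M'$ and
\begin{equation}\label{eq:single}
L_I(x)=\sum_{j=0}^{M'}r_jK_{s-j}(x-1;N).
\end{equation}

\begin{lemma}\label{lem:long}
Let $q\ge2$ and $0<\varepsilon<1/2$. Along a perfect sequence with a
dominating block, $n\ge\exp((\log t)^{3/2-\varepsilon})$ for all
large~$t$.
\end{lemma}
\begin{proof}
If this fails on a subsequence, Lemma~\ref{lem:primes}, applied with
$\varepsilon/2$, provides a prime $p\in(s,1.2s]$ with
$N\bmod p<p/4$. Let $e=p+(N\bmod p)\le1.5s$, and let
$i=(x-1)\bmod p$. Reducing the exponents in \eqref{eq:G} and reversing
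the polynomial $(1-y)^i(1+\gamma y)^{e-i}$, we see that $L_I(x)$ is
congruent modulo $p$ to
\[
(-1)^i\gamma^{e-i}\sum_jr_j\,[y^{e-s+j}](1-y)^i(1+y/\gamma)^{e-i}.
\]
For $k<p$, the coefficient $[y^k](1-y)^i(1+y/\gamma)^{e-i}$ is a
polynomial in $i$ with leading term $(-qi/\gamma)^k/k!$. Not all $r_j$
vanish modulo $p$, since their sum is a power of $q$. The displayed sum
is thus a nonzero polynomial in $i$ of degree at most $s/2+M'$. But
Corollary~\ref{cor:slice} requires $s-M'$ zeros modulo $p$.
\end{proof}

For such large lengths, we can follow the idea of Bannai \cite{Ban77}
and Best \cite{Best83}: the zeros of $L_I$ are almost symmetric about
their center, and the small asymmetry is incompatible with integrality.
Here the argument has to tolerate the factor $R$, as well as $o(s)$
zeros about which nothing is known.

\begin{lemma}\label{lem:dominant}
For $q\ge3$, no perfect sequence has a dominating block.
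\end{lemma}
\begin{proof}
Suppose otherwise, and write $\eta$ for any quantity of norm at most
$t^{O(1)}N^{-1/2}$. By Lemma~\ref{lem:long}, such quantities are
eventually smaller than any fixed power of $1/t$. By
Corollary~\ref{cor:slice}, $L_I$ has at least $s-M'$ integer zeros. Let
$x$ be one of them, and put
\[
T=\gamma N-q(x-1)\in\Z,\qquad
k_i=\frac{K_i(x-1;N)}{\sqrt{\gamma^i\binom Ni}}.
\]
With $b_i=\sqrt{\gamma i(N-i+1)}$, the three-term recurrence of the
Krawtchouk polynomials reads
\[
Tk_i=b_{i+1}k_{i+1}+(q-2)ik_i+b_ik_{i-1}.
\]
In the equation for $i=s-1$, we eliminate $k_s$ using $L_I(x)=0$ and
\eqref{eq:single}. This replaces $b_sk_s$ by $-s(r_1/r_0)k_{s-1}$ plus
multiples of $k_{s-j}$, $j\ge2$. Their coefficients have absolute value
at most $sr_j(s/(N-s))^{(j-1)/2}$, and these bounds sum to $\eta$ by
\eqref{eq:rj}. Also, $b_i=\sqrt{\gamma Ni}+\eta$ for $i\le s$.

On $\mathbb R^s$ with basis $\6e_0,\ldots,\6e_{s-1}$, let
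$\6S\6e_i=\sqrt i\,\6e_{i-1}$. Put $\6J=\6S+\6S^\top$,
$\6D=\6S^\top\6S=\operatorname{diag}(0,\ldots,s-1)$, and
$\bm\Pi=\6e_{s-1}\6e_{s-1}^\top$. Let $\6k$ be the unit vector
proportional to $(k_0,\ldots,k_{s-1})$, where $k_0=1$. We have shown
that
\[
(T-\sqrt{\gamma N}\,\6J)\6k=\6E\6k+\eta,\qquad
\6E=(q-2)\6D-s\frac{r_1}{r_0}\bm\Pi,
\]
and $\|\6E\|\le t^{O(1)}$.

The eigenvalues of $\6J$ are the zeros of the Hermite polynomial
$\mathit{He}_s$ and are symmetric about $0$. The function
$f(\xi)=e^{-\xi^2/4}\mathit{He}_s(\xi)$ satisfies
$f''+(s+\frac12-\frac14\xi^2)f=0$. By Sturm's comparison theorem,
distinct eigenvalues are at least $\pi/\sqrt{s+1/2}$ apart, and every
subinterval of $[0,\sqrt s]$ of length $2\pi/\sqrt s$ contains one. Let
$\xi$ be the eigenvalue closest to $T/\sqrt{\gamma N}$, with unit
eigenvector $\6v$. On the orthogonal complement of $\6v$, all
eigenvalues of $T-\sqrt{\gamma N}\,\6J$ have absolute value at least
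$\sqrt{N/s}$. Hence $\6k=\pm\6v+\eta$. Taking the inner product with
$\6v$ gives
\[
T=\sqrt{\gamma N}\,\xi+\langle\6E\rangle+\eta,
\qquad\text{where }\langle\6Y\rangle=\6v^\top\6Y\6v.
\]
To evaluate $\langle\6E\rangle$, we use the identities
\begin{align*}
\6J\6S-\6S\6J&=s\bm\Pi-\6I,\\
\6J\6D\6S-\6D\6S\6J&=\6S^2-2\6D+s(s-1)\bm\Pi,\\
\6J^2&=\6S^2+(\6S^\top)^2+2\6D+\6I-s\bm\Pi.
\end{align*}
Under $\langle\cdot\rangle$, the left-hand sides become $0$, $0$, and
$\xi^2$. Thus $\langle\bm\Pi\rangle=1/s$ and
$\langle\6D\rangle=(\xi^2+2s-2)/6$, so that
\begin{equation}\label{eq:T}
T=\sqrt{\gamma N}\,\xi+\frac{q-2}{6}\,\xi^2+\beta+\eta,
\end{equation}
where $\beta$ does not depend on $x$ or $\xi$.

By \eqref{eq:T}, distinct integer zeros give distinct eigenvalues, so
all but $o(s)$ eigenvalues occur. The interval $(0,\sqrt s/(10q)]$
contains $\Omega(s)$ eigenvalues. It therefore contains two consecutive
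ones, $\xi<\xi'$, such that all of $\pm\xi,\pm\xi'$ occur. Add the
equations \eqref{eq:T} for $\pm\xi'$ and subtract those for $\pm\xi$.
This shows that $(q-2)(\xi'^2-\xi^2)/3$ is within $\eta$ of an integer.
By the spacing estimates, however, it lies between $1/s$ and
$4\pi/30<1/2$.
\end{proof}

If no block dominates, the zero estimate applies, and it remains to
count degenerate points.

\begin{theorem}[Nonbinary perfect codes]\label{thm:main}
For every integer $q\ge3$ and every vector $\bm\lambda$ of positive
integers, there is a constant $t_0(q,\bm\lambda)$ such that, for
$t\ge t_0$ and arbitrary block lengths, every $t$-perfect code in
$\Z_q^n$ has exactly one codeword.
\end{theorem}
\begin{proof}
Suppose that a perfect sequence exists. Pass to a subsequence on which
each $n_\ell$ is constant or tends to infinity, each $n_\ell/t$ has a
limit in $[0,\infty]$, and $t$ is constant modulo
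$\prod_\ell\lambda_\ell$. By Lemma~\ref{lem:sublinear}, some block $a$
has $n_a/t\to\infty$. By Lemma~\ref{lem:dominant}, another block $b$
has $n_b=\Omega(t)$. Let $I=\{\ell\mid n_\ell\to\infty\}$. Then $M'$,
$\bm\mu$, and $R$ are constant along the sequence. Choose a prime
$p\in(2s,4s]$, and let $\cX$ be the box with sides
$N_\ell=\min(n_\ell+1,p)$. By Corollary~\ref{cor:slice}, $L_I$ has at
least $|\cD_I|-1$ zeros modulo $p$ in $\cX$. Apply
Theorem~\ref{thm:zeros} with an $\varepsilon$ to be chosen at the end.
The terms $O(1)$ below may depend on $\varepsilon$.

Since $\gamma\ge2$, the complex roots of $1+\gamma y^{\mu_\ell}$ have
absolute value $\gamma^{-1/\mu_\ell}<1$. These roots are simple, differ
for different $\ell$, and are not roots of any $1-y^{\mu_k}$. The same
holds modulo large $p$. For an $A$-degenerate $\6x\in\cX$, define
\begin{align*}
w_0&=\ord_1\tilde G-\ord_1R+1,\\
w_\ell&=\min_\alpha\,(\ord_\alpha\tilde G-\ord_\alpha R)
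\qquad(\ell\in I),
\end{align*}
where $\alpha$ ranges over the $\mu_\ell$ roots of
$1+\gamma y^{\mu_\ell}$. Write $\6w=(w_\ell)_{\ell\in I}$ and
$\Sigma(\6w)=\sum_{\ell\in I}w_\ell$. By \eqref{eq:G},
\[
w_\ell\equiv n_\ell-x_\ell,\qquad w_0\equiv\Sigma(\6x)\pmod p.
\]
In particular, $\6w$ determines $\6x$. The degree bounds on $\tilde G$
give $w_0,w_\ell\ge-O(1)$ and $w_0+\bm\mu\cdot\6w\le s+O(1)$. Hence the
integer $\sigma=w_0+\Sigma(\6w)$ lies in $[-O(1),s+O(1)]$. It is
congruent to $\sum_{\ell\in I}n_\ell$ modulo $p>2s$, and so it is the
same for all degenerate points. (If there are none, put $\sigma=0$.) We
obtain the two inequalities
\begin{equation}\label{eq:two}
\begin{aligned}
\Sigma(\6w)&\le\sigma+O(1),\\
\bm\mu\cdot\6w-\Sigma(\6w)&\le s-\sigma+O(1).
\end{aligned}
\end{equation}
Moreover, $w_\ell<p$, and the congruence for $w_\ell$ then implies
$w_\ell<N_\ell$. If $\6w\notin\cD_I$, then either some $w_\ell$ is
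negative or $s-M'<\bm\mu\cdot\6w\le s+O(1)$. This accounts for only
$O(|\cX|/\min_\ell N_\ell)=o(|\cX|)$ degenerate points.

We now show that many elements of $\cD_I$ violate \eqref{eq:two}. Let
$\kappa=1/(16\sum_\ell\mu_\ell)$. For $i=1,2$, define a real vector
$\6z^{(i)}$ by
\[
z_b^{(i)}=i\kappa N_b,\quad z^{(i)}_\ell=\kappa N_\ell\ \ (\ell\ne a,b),
\quad\bm\mu\cdot\6z^{(i)}=s.
\]
Since $N_\ell\le4s$, we have $s/(2\mu_a)\le z_a^{(i)}\le s$. Thus
$\kappa N_\ell\le z_\ell^{(i)}\le n_\ell$ for all $\ell\in I$. As
$\mu_a\ne\mu_b$,
\[
|\Sigma(\6z^{(2)})-\Sigma(\6z^{(1)})|
=\kappa N_b\,|1-\mu_b/\mu_a|\ge2\delta s
\]
for a constant $\delta\in(0,1)$. One of the two vectors, say $\6z$,
satisfies $|\Sigma(\6z)-\sigma|\ge\delta s$. Because
$\bm\mu\cdot\6z=s$, it violates one of the inequalities \eqref{eq:two}
by $\delta s-O(1)$. Both left-hand sides are linear forms with
nonnegative coefficients and value at most $s$ at $\6z$. Therefore all
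integer vectors with
\[
(1-\delta/2)z_\ell\le w_\ell\le(1-\delta/4)z_\ell\qquad(\ell\in I)
\]
violate \eqref{eq:two}. They lie in $\cD_I$, and there are at least
$c|\cX|$ of them, with $c>0$ independent of $\varepsilon$.

Altogether, the number of zeros of $L_I$ modulo $p$ in $\cX$ is at most
\[
|\cD_I|-c|\cX|+o(|\cX|)+\varepsilon|\cX|.
\]
For $\varepsilon=c/2$, this is eventually less than $|\cD_I|-1$, a
contradiction.
\end{proof}

Equivalently, for $q\ge3$ and $t_0\le t<M$, every code that corrects
all errors of weight at most $t$ satisfies the sphere-packing bound
strictly, $|\cC|<q^n/|\cB_t|$.

For $q=2$, the roots in the preceding proof can coincide, and the
asymmetry in \eqref{eq:T} disappears. The zero estimate still forces
the length to grow faster than every power of the radius.

\begin{theorem}[Binary perfect codes]\label{thm:binary}
Let $q=2$, let $\bm\lambda$ be a vector of positive integers, and let
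$0<\varepsilon<1/2$. If $t$ is sufficiently large in terms of
$\bm\lambda$ and $\varepsilon$, then every $t$-perfect code with more
than two codewords has length
\[
n\ge\exp\big((\log t)^{3/2-\varepsilon}\big).
\]
\end{theorem}
\begin{proof}
Suppose that a perfect sequence violates the bound. Pass to a
subsequence and define $I$ as in the proof of Theorem~\ref{thm:main}.
By Lemma~\ref{lem:sublinear}, $\Delta/s\to\infty$, and by
Lemma~\ref{lem:long}, $|I|\ge2$. Lemma~\ref{lem:primes}, applied with
$\varepsilon/2$, provides a prime $p\in(8s,16s]$ with
\[
p/2<\Delta\bmod p<3p/4.
\]
In particular, $\Delta\not\equiv2s\pmod p$. If an $A$-degenerate point
existed, summing the orders over $\overline{\F}_p$ would show that
$\Delta$ is congruent to an integer in $[-A,s+A]$. For fixed $A$ and
large $t$, this is false. By Theorem~\ref{thm:zeros}, $L_I$ has only
$o(|\cX|)$ zeros modulo $p$ in the box $\cX$ with sides
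$\min(n_\ell+1,p)$. But $\cD_I$ contains all $\6w$ with
$0\le w_\ell\le\min(n_\ell,s/(2\sum_k\mu_k))$, so
$|\cD_I|=\Omega(|\cX|)$. This contradicts Corollary~\ref{cor:slice}.
\end{proof}

\section{Conclusion}\label{sec:conc}

For a fixed nonbinary alphabet and fixed integer scaling factors, only
finitely many radii admit nontrivial perfect codes, whatever the block
lengths. By Example~\ref{ex:complete}, the bound must depend on the
scaling factors. Our proof yields no useful value for it, and we do not
know whether a constant multiple of $\lambda_m$ suffices.

Whether the radius is also bounded for $q=2$ remains open. Counting
zeros modulo primes $p>t$ meets a concrete obstacle there. For
$\bm\lambda=(1,2)$ and even $t$, the repetition code with block lengths
$(t+1,t/2)$ is $t$-perfect. All larger block lengths that are congruent
to these modulo $p$ have the same set $\cD$ and the same reduced Lloyd
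polynomial, which therefore has enough zeros over $\F_p$.

\end{document}
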